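# The Sample Complexity of Dual-Objective GANs with Linear Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many real samples are needed to reach estimation error $\varepsilon$ in an $(\alpha_D,\alpha_G)$-GAN with $N$ candidate generators and a norm-bounded linear discriminator on $d$ features. Let $d_\varepsilon=\min\{d,\varepsilon^{-2}\}$. When the discriminator's loss is strongly convex in the logit, as it is for every $\alpha_D\le1$, the answer up to constant factors is
$$\varepsilon^{-2}\sqrt{d_\varepsilon\min\{d_\varepsilon,\log N\}}.$$
This holds for the saturating objective whenever $\alpha_D\ne\alpha_G$, and for the non-saturating objective, including that of the original GAN. In particular, the dimension-free minimax error for a fixed number of generators is of order $n^{-1/3}$. The lower bound holds for every finite $\alpha_D$ and rules out the $n^{-1/2}$ guarantee previously stated for these games. The optimal rule measures the discriminator's norm through the inner product of two independent fits. Ordinary GAN training is polynomially suboptimal: it needs order $d_\varepsilon/\varepsilon^2$ samples even with two generators.

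## I. Introduction

A generative adversarial network (GAN) [1] scores each candidate generator by fitting a discriminator that separates its output from real data. In a single-objective GAN, the score is the discriminator's own optimal value. In a dual-objective GAN, the discriminator is fitted with one loss and the generator is scored with another. The best-known example is the non-saturating (NS) GAN of [1]. Building on the $\alpha$-GAN [2], Welfert, Otstot, Kurri and Sankar [3] introduced $(\alpha_D,\alpha_G)$-GANs, in which each player has its own parameter in the loss
$$\ell_\alpha(1,\hat y)=\ell_\alpha(0,1-\hat y)=\frac{\alpha}{\alpha-1}\big(1-\hat y^{1-1/\alpha}\big).$$

The *estimation error* is the amount by which the population score of a learned generator exceeds the best score in the class. For a single objective and norm-bounded networks, it is $O(n^{-1/2})$ in every dimension, where $n$ is the number of real samples [4], [5]. The same bound is stated for two objectives in [3, Theorem 3] and extended to other losses in [6]. The lower bound in [3] concerns only $\alpha_D=\alpha_G=\infty$, and the authors suggest that their upper bound could be tightened by taking $\alpha_D$ into account.

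We find the best possible guarantee for the single-layer discriminators of [3]. These include any linear head on a fixed feature map. Our contributions are as follows.

- We prove a lower bound for all learning rules, jointly in the accuracy, the dimension and the number of generators (Theorem 1).
- We construct a rule that matches it in every regime, with no logarithmic loss (Theorem 2).
- We show that GAN training gains nothing from a small generator class, and so can be polynomially worse than this rule (Theorem 3).

The closest work outside GANs is that of Bai *et al.* [7], who show that near-ties for the follower can make a general-sum Stackelberg game unlearnable. Our lower bound applies even when the follower's optimal predictions are unique. El Khoury *et al.* [8] obtain parametric minimax rates for hypergradient estimation in a different bilevel model.

Several of our ingredients are borrowed. Removing diagonal terms to estimate a squared norm is classical [9]. Kong and Valiant [10] use it to estimate the risk of the best linear predictor from about $\sqrt d$ isotropic samples. Our random-sign mixture is that of uniformity testing [11], where a square-root dependence on the logarithm of the inverse failure probability is also known [12]. We also use the logarithmic barrier of interior-point methods. What is new is the identification of norm estimation as the statistical bottleneck of a dual-objective GAN, with matching bounds for arbitrary bounded data.

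## II. Main Results

### A. Estimation Error

After rescaling, the data lie in the unit ball of $\mathbb R^d$, and the discriminators are $x\mapsto\sigma(L\langle w,x\rangle)$ with $\|w\|\le1$. Here $\sigma$ is the sigmoid and $L>0$ is fixed. Let $\phi_\alpha(t)$ be the positive affine rescaling of $-\ell_\alpha(1,\sigma(Lt))$ given by
$$\phi_\alpha(0)=0,\qquad \phi_\alpha'(t)=2\sigma(-Lt)\,\big(2\sigma(Lt)\big)^{1-1/\alpha}.\tag{1}$$
Write $\phi=\phi_{\alpha_D}$. For a real distribution $P$ and a generated distribution $Q$, the objectives of [3] become
$$V_D(w)=\mathbb E_P\phi(\langle w,X\rangle)+\mathbb E_Q\phi(-\langle w,X\rangle),$$
$$V_G(w)=\mathbb E_P\psi_1(\langle w,X\rangle)+\mathbb E_Q\psi_2(\langle w,X\rangle).$$
All our theorems cover both of the following games:

- **Saturating**, with $\alpha_G\ne\alpha_D$: $\psi_1(t)=\phi_{\alpha_G}(t)$ and $\psi_2(t)=\phi_{\alpha_G}(-t)$.
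- **NS**, with any $\alpha_G\in(0,\infty]$: $\psi_1=0$ and $\psi_2=-\phi_{\alpha_G}$.

Let $w^*$ maximize $V_D$ over the unit ball, with ties broken in any way, and put $\Phi(P,Q)=V_G(w^*)$. For a family $\{Q_\theta\}$, the estimation error of $\hat\theta$ is
$$\Phi(P,Q_{\hat\theta})-\inf_\theta\Phi(P,Q_\theta).\tag{2}$$
The learner knows each $Q_\theta$, since it can draw unlimited noise samples. *GAN training* minimizes $\Phi(\hat P,Q_\theta)$, where $\hat P$ is the empirical distribution of $n$ samples from $P$.

Let $n^*(\varepsilon,d,N)$ be the least sample size from which on the following holds: for every family of at most $N$ generators, some possibly randomized rule makes (2) at most $\varepsilon$ with probability at least $3/4$, for every $P$. Define $n^{\rm GAN}(\varepsilon,d,N)$ in the same way with the rule fixed to GAN training.

Throughout, $d\ge4$, $N\ge2$ and $d_\varepsilon=\min\{d,\varepsilon^{-2}\}$. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(\alpha_D,\alpha_G,L)$. We assume $\varepsilon\le c$. Rescaling $\varepsilon$ by a constant changes our bounds only by constants, so the proofs work with errors $c\varepsilon$ and $C\varepsilon$.

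**Theorem 1.** *For every $\alpha_D<\infty$,*
$$n^*(\varepsilon,d,N)\gtrsim\varepsilon^{-2}\sqrt{d_\varepsilon\min\{d_\varepsilon,\log N\}}.$$

*Proof sketch.* The discriminator has a single norm budget. A weak signal worth $\varepsilon^2$ to it can draw budget away from a direction that changes $V_G$ by $\varepsilon$. We hide such a signal in one of many sets of coordinates and let each generator mask one set. Choosing a good generator then requires locating the signal. The full proof is in Appendix A.

Theorem 1 shows that [3, Theorem 3] fails for finite $\alpha_D\neq\alpha_G$. Our generated distributions have finite support, so they are linear images of a common random standard basis vector. With enough noise samples, the bound of [3] would then give $n^*\lesssim\varepsilon^{-2}$ for all $d$. The gap is in the treatment of the third term in [3, Appendix C]. There the learned generator is taken to be optimal against population discriminators, although it was chosen against empirical ones. The single-objective bound of [5] is unaffected.

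### B. An Optimal Rule

By (1), $\phi''<0$ on $[-1,1]$ exactly when
$$1-1/\alpha_D<e^{-L}.\tag{3}$$
This holds for every $L$ if $\alpha_D\le1$. Under (3), extend $\phi$ from $[-1,1]$ to $\mathbb R$ so that $-C\le\phi''\le-c$ and $|\phi'''|\le C$. Extend $\psi_1,\psi_2$ to bounded functions with two bounded derivatives. These extensions do not change $\Phi$.

Fix a generator $Q$. Let $\xi$ be a sample from $P$ or the negative of a sample from $Q$, with probability $1/2$ each. From three independent batches of $n$ copies of $\xi$, form the ridge discriminators
$$\hat w_\lambda^{(j)}=\arg\max_{w\in\mathbb R^d}\Big\{\frac1n\sum_{i=1}^n\phi(\langle w,\xi_i^{(j)}\rangle)-\frac\lambda2\|w\|^2\Big\},\qquad j=1,2,3.$$
Let $\lambda_0=A^2\varepsilon^2\le1$, where $A$ is a large constant, and define
$$\hat F(\lambda)=\langle\hat w_\lambda^{(1)},\hat w_\lambda^{(2)}\rangle+\lambda_0/\lambda-1.\tag{4}$$
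The score of $Q$ is computed in three steps.

1. Scan $\lambda=4,2,1,\frac12,\dots$, and let $\bar\lambda$ be the first value with $\hat F(\lambda)>0$ or $\lambda\le\lambda_0/2$.
2. Set $\hat\lambda=\bar\lambda/2+\operatorname{Leb}\{\lambda\in[\bar\lambda/2,4\bar\lambda]:\hat F(\lambda)>0\}$, where $\operatorname{Leb}$ is Lebesgue measure.
3. Evaluate $V_G(\hat w^{(3)}_{\hat\lambda})$ empirically on $n$ fresh samples from each of $P$ and $Q$.

The rule returns the generator with the lowest score. The same $4n$ real samples serve all generators.

**Theorem 2.** *Assume (3). If $1\le K\le d_\varepsilon$ and $n\ge C\varepsilon^{-2}\sqrt{d_\varepsilon K}$, then for all $P$ and $Q$, the score is within $C\varepsilon$ of $\Phi(P,Q)$ with probability at least $1-Ce^{-K}$. Moreover,*
$$n^*(\varepsilon,d,N)\asymp\varepsilon^{-2}\sqrt{d_\varepsilon\min\{d_\varepsilon,\log N\}}.\tag{5}$$

*Proof sketch.* Sampling noise inflates the squared norm of a fitted discriminator, which distorts the Lagrange multiplier of the norm constraint. The inner product in (4) removes this inflation. A second-order expansion bounds the remaining bias, and the barrier term $\lambda_0/\lambda$ stabilizes the root. The full proof is in Appendix B.

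### C. Comparison with GAN Training

**Theorem 3.** *For every $\alpha_D<\infty$, we have $n^{\rm GAN}(\varepsilon,d,2)\gtrsim d_\varepsilon/\varepsilon^2$. Under (3), $n^{\rm GAN}(\varepsilon,d,N)\asymp d_\varepsilon/\varepsilon^2$ for every $N\ge2$.*

*Proof sketch.* For the lower bound, one generator masks a true signal and the other masks only sampling noise. The population prefers the first, while training prefers the second. The upper bound follows from uniform convergence of gradients. The full proof is in Appendix C.

## III. Illustration of Results

Solving (5) for $\varepsilon$ gives the minimax estimation error from $n$ real samples:
$$\min\left\{\frac{(d\log N)^{1/4}}{n^{1/2}},\ \ \frac{(\log N)^{1/6}}{n^{1/3}},\ \ \Big(\frac dn\Big)^{1/2},\ \ \frac1{n^{1/4}}\right\}.$$
GAN training attains only the minimum of the last two terms. The table lists the corresponding sample complexities. It applies, for example, to the saturating $(0.2,1)$-GAN and the NS $(0.5,1.2)$-GAN considered in [3], and to the NS GAN of [1].

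| Regime | Optimal rule | GAN training |
|---|---|---|
| $\log N\le d\le\varepsilon^{-2}$ | $\sqrt{d\log N}/\varepsilon^2$ | $d/\varepsilon^2$ |
| $\log N\le\varepsilon^{-2}\le d$ | $\sqrt{\log N}/\varepsilon^3$ | $1/\varepsilon^4$ |
| $\log N\ge d_\varepsilon$ | $d_\varepsilon/\varepsilon^2$ | $d_\varepsilon/\varepsilon^2$ |

With a single objective, $O(\varepsilon^{-2})$ samples suffice in every row [5].

The upper bound extends to infinite families. Moving $Q$ by $\varepsilon^2$ in Wasserstein-1 distance changes $V_D$ and $V_G$ uniformly by $O(\varepsilon^2)$. By (10) below, it changes $\Phi$ by $O(\varepsilon)$. Thus $N$ may be replaced by an $\varepsilon^2$-covering number. For a generator that is Lipschitz in $p$ bounded parameters, $O\big(\varepsilon^{-3}\sqrt{p\log(1/\varepsilon)}\big)$ samples suffice in every dimension, with a constant that also depends on the Lipschitz and parameter bounds.

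## IV. Concluding Remarks

A second objective makes the generator's score sensitive to how the discriminator spends its norm budget. For linear discriminators, (5) gives the exact order of the resulting cost. Our lower bounds concern the setting of [3, Theorem 3], in which $P$ need not belong to the generator class. We have not proved upper bounds when (3) fails or when nonlinear hidden layers are trained. It would also be useful to turn (4) into a practical gradient-based method.

## Appendix A. Proof of Theorem 1

### A. Two Atoms That Measure the Norm Budget

Put $\kappa=L/\alpha_D>0$. By (1), $\phi'(t)=e^{-\kappa t}\phi'(-t)$ and $\phi''(0)=-\kappa/2$. Fix $r_0\in(0,1]$ with $\phi''<0$ on $[-r_0,r_0]$. Define
$$\chi(t)=\frac{\psi_1'(t)}{\phi'(t)}+\frac{\psi_2'(t)}{\phi'(-t)}.$$

This real-analytic function is not a multiple of $t$. In the NS game, $\chi(0)=-1$. In the saturating game,
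$$\chi(t)=(2\sigma(Lt))^g-(2\sigma(-Lt))^g,\qquad g=1/\alpha_D-1/\alpha_G\ne0.$$
This is not identically zero, and as $t\to\infty$ it either stays bounded or grows exponentially. In both games we can therefore fix $a_1,a_2\in(0,1/2]$ with
$$\chi(3a_1/5)/a_1>\chi(3a_2/5)/a_2.\tag{6}$$

We work in a product of $\mathbb R^2$ and a second Euclidean factor of dimension at most $d-2$. Unused coordinates affect neither objective. Let
$$x_1=a_1(1,0,0),\quad x_2=a_2(1,\varepsilon,0),\quad w^\circ=(\tfrac35,\tfrac45,0),\quad t_i=\langle w^\circ,x_i\rangle.$$
Consider distributions of the form
$$P=\sum_{i=1}^2p_i\delta_{x_i}+P',\qquad Q=\frac14\sum_{i=1}^2e^{-\kappa t_i}\delta_{x_i}+Q'.\tag{7}$$
Here $P'$ and $Q'$ are measures on the ball of radius $r_0$ in the second factor, and $Q'$ is symmetric. Unassigned mass is placed at the origin, where it contributes nothing. Define $b$ and $\Gamma$ by
$$\int x\,dP'=\varepsilon^2b,\qquad\int xx^{\mathsf T}d(P'+Q')=\varepsilon^2\Gamma.$$

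**Lemma 1.** *Suppose $\|b\|\le1$, $\|\Gamma\|\le M^2$ and $|p_i-\frac14|\le\iota\varepsilon$, where $M\ge1$ and $0\le\iota\le1$. There is a number $\Phi_0$, independent of $p_i,P',Q'$, such that the following hold for every optimal discriminator, with $E=C(\iota+M^2\varepsilon)$.*

*(a) If $\Gamma$ is invertible and $b^{\mathsf T}\Gamma^{-1}b\le\vartheta^2$, then $\Phi(P,Q)\le\Phi_0+(C\vartheta+E)\varepsilon$.*

*(b) If a unit vector $v_0$ has $\langle b,v_0\rangle\ge\vartheta>0$ and $v_0^{\mathsf T}\Gamma v_0\le1$, then $\Phi(P,Q)\ge\Phi_0+(c\vartheta^4-E)\varepsilon$.*

*Proof.* For $w=(w_1,w_2,v)$ in the unit ball, define $z\in\mathbb R^2$ by $\langle w,x_i\rangle=t_i+a_i\varepsilon z_i$. With $\Delta=z_1-z_2$, this means
$$w_1=\tfrac35+\varepsilon z_1,\qquad w_2=\tfrac45-\Delta.$$

When $p_i=1/4$, the atom $x_i$ contributes $\Lambda_i(\langle w,x_i\rangle)$ to $V_D$, where
$$\Lambda_i(t)=\tfrac14\big[\phi(t)+e^{-\kappa t_i}\phi(-t)\big],\qquad\Lambda_i'(t)=\tfrac14\phi'(t)\big[1-e^{\kappa(t-t_i)}\big].$$
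Hence $\Lambda_i(t_i)-\Lambda_i(t)\asymp(t-t_i)^2$ on $[-1,1]$. Perturbing $p_i$ adds $O(\iota\varepsilon^2|z_i|)$ to this difference. Expanding the contribution of $P'$ and $Q'$ at $v=0$, we get
$$\langle b,v\rangle-C\big(v^{\mathsf T}\Gamma v+\|z\|^2+\iota^2\big)\le\frac{V_D(w)-V_D(w^\circ)}{\varepsilon^2}\le\langle b,v\rangle-c\big(v^{\mathsf T}\Gamma v+\|z\|^2\big)+C\iota^2.\tag{8}$$

Now let $w$ be optimal. Then (8) gives $\|z\|=O(1)$. Also $\nabla V_D(w)=\varepsilon^2\nu w$ for some $\nu\ge0$, and $\nu=0$ unless $\|w\|=1$. Put $h_i=\kappa a_i^2\phi'(t_i)/4\asymp1$. The first two coordinates of the gradient equation read
$$-h_1z_1-h_2z_2=\varepsilon\nu w_1+O(\iota+\varepsilon),\qquad-h_2z_2=\nu w_2+O(\iota+\varepsilon).$$
The second equation gives $\nu w_2^2=O(1)$. Concavity in $v$ gives $\nu\|v\|^2\le\langle b,v\rangle\le1$. If $\nu>0$, then $w_2^2+\|v\|^2=1-w_1^2\ge1/2$. Thus $\nu=O(1)$.

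The first equation now gives $h_1z_1+h_2z_2=O(\iota+\varepsilon)$. With $h=h_1h_2/(h_1+h_2)$, it follows that
$$h_1z_1=h\Delta+O(\iota+\varepsilon),\qquad h_2z_2=-h\Delta+O(\iota+\varepsilon).$$

Let $\Phi_0=\frac14\sum_i[\psi_1(t_i)+e^{-\kappa t_i}\psi_2(t_i)]$. The measures $P'$ and $Q'$ contribute $O(M^2\varepsilon^2)$ to $V_G$. Taylor expansion at the two atoms gives
$$V_G(w)-\Phi_0=\varepsilon\sum_i\frac{\chi(t_i)}{\kappa a_i}h_iz_i+O(E\varepsilon)=c_0\varepsilon\Delta+O(E\varepsilon),\tag{9}$$
where $c_0>0$ and $c_0\asymp1$ by (6).

In case (a), $\langle b,v\rangle-cv^{\mathsf T}\Gamma v\lesssim\vartheta^2$. Then (8) gives $\|z\|\lesssim\vartheta+\iota$, and (9) proves the claim.

In case (b), compare $w$ with the feasible point $(\frac35,\frac45-y,yv_0)$, where $y$ is a small constant times $\vartheta$. The two sides of (8) give
$$\|v\|\ge\langle b,v\rangle\ge\vartheta y-Cy^2-C\iota^2\ge c\vartheta^2-C\iota^2.$$
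On the other hand, $\|v\|^2\le1-w_1^2-w_2^2\le\frac85\Delta+O(\varepsilon)$. Hence $\Delta\ge c\vartheta^4-O(\iota+\varepsilon)$, and (9) proves the claim. ∎

### B. Hiding the Signal

Let $M\ge2$ be a large constant, and set
$$k=\min\{d-2,\lfloor r_0^2/(M\varepsilon)^2\rfloor\},\qquad N'=\min\big\{N,\max\{2,\lfloor e^{k/64}\rfloor\}\big\}.$$
Then $k\ge2$, $k\asymp d_\varepsilon$ and $\log N'\asymp\min\{d_\varepsilon,\log N\}$.

There are sets $S_1,\dots,S_{N'}\subset\{1,\dots,k\}$ with $|S_\theta\setminus S_{\theta'}|\ge k/8$ whenever $\theta\ne\theta'$. For $N'=2$, take disjoint sets of size $\lfloor k/2\rfloor$. Otherwise take uniformly random sets. By Hoeffding's inequality each ordered pair fails with probability at most $e^{-k/32}$, so a union bound applies.

Use (7) with $p_i=1/4$, and let $e_1,\dots,e_k$ be the standard basis of the second factor. For $\tau\in\{\pm1\}^k$, define the following measures.

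- $P'_{\theta,\tau}$ has mass $\big(1\pm\varepsilon\tau_j\mathbf 1\{j\in S_\theta\}\big)/(4k)$ at $\pm\varepsilon\sqrt k\,e_j$, for each $j\le k$.
- $Q'_\theta$ has mass $1/(4k)$ at each of $\pm M\varepsilon\sqrt k\,e_j$, for each $j\in S_\theta$.

For the pair $(P_{\theta,\tau},Q_{\theta'})$, the matrix $\Gamma$ is diagonal, and
$$b_j=\frac{\tau_j\mathbf 1\{j\in S_\theta\}}{2\sqrt k},\qquad\Gamma_{jj}=\frac{1+M^2\mathbf 1\{j\in S_{\theta'}\}}2.$$
If $\theta'=\theta$, Lemma 1(a) applies with $\vartheta=1/M$. Otherwise Lemma 1(b) applies with $\vartheta=1/6$ and $v_0$ proportional to the restriction of $\tau$ to $S_\theta\setminus S_{\theta'}$. Choose $M$ large and then $\varepsilon$ small. Under $P_{\theta,\tau}$, every output other than $\theta$ then has estimation error at least $c\varepsilon$.

Let $\mathbb P_\theta=\mathbb E_\tau P_{\theta,\tau}^{\otimes n}$ with $\tau$ uniform. Let $\mathbb P_0$ be the product law obtained by setting $\tau=0$. For independent uniform $\tau,\tau'$,
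$$\mathbb E_0\Big(\frac{d\mathbb P_\theta}{d\mathbb P_0}\Big)^2=\mathbb E\Big(1+\frac{\varepsilon^2}{2k}\sum_{j\in S_\theta}\tau_j\tau_j'\Big)^n\le\cosh^k\Big(\frac{n\varepsilon^2}{2k}\Big)\le\exp\Big(\frac{n^2\varepsilon^4}{8k}\Big).$$
If $n\le\varepsilon^{-2}\sqrt{k\log N'}$, this is at most $(N')^{1/8}$. Two applications of Cauchy–Schwarz then show that every rule satisfies
$$\frac1{N'}\sum_\theta\mathbb P_\theta(\hat\theta=\theta)\le\frac{(N')^{1/16}}{N'}\sum_\theta\sqrt{\mathbb P_0(\hat\theta=\theta)}\le(N')^{-7/16}<\frac34.$$
So the rule fails with probability greater than $1/4$ under some $P_{\theta,\tau}$. ∎

## Appendix B. Proof of Theorem 2

### A. Preliminaries

Let $J(w)=\mathbb E\phi(\langle w,\xi\rangle)=V_D(w)/2$, $\Sigma=\mathbb E\xi\xi^{\mathsf T}$ and $\|v\|_\Sigma^2=v^{\mathsf T}\Sigma v$. In the positive semidefinite order, $-\nabla^2J\asymp\Sigma$ and $\pm\nabla^2V_G\preceq C\Sigma$. Also $|\langle\nabla V_G,v\rangle|\lesssim\|v\|_\Sigma$. Therefore, for $\|w\|\le1$,
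$$|V_G(w)-V_G(w^*)|^2\lesssim\|w-w^*\|_\Sigma^2\lesssim J(w^*)-J(w).\tag{10}$$

We use three published inequalities, each with absolute constants.

**(T1)** (Bousquet's inequality [13], applied to linear functionals.) Let $Y_i$ be i.i.d. centered vectors in a Euclidean space with $\|Y_i\|\le B$, and let $q\ge1$. With probability at least $1-e^{-q}$,
$$\Big\|\frac1n\sum_iY_i\Big\|\lesssim\sqrt{\frac{\mathbb E\|Y\|^2}n}+\sqrt{\frac{q\,\|\mathbb EYY^{\mathsf T}\|}n}+\frac{qB}n.$$

**(T2)** (Matrix Bernstein [14, Theorem 7.3.1].) Let $\zeta_i$ be i.i.d. with $\|\zeta\|^2\le B$, $\mathbb E\zeta\zeta^{\mathsf T}\preceq I$ and $\mathbb E\|\zeta\|^2\le p$, where $p\ge1$. Then $\|\frac1n\sum_i\zeta_i\zeta_i^{\mathsf T}-\mathbb E\zeta\zeta^{\mathsf T}\|\le\frac12$ with probability at least $1-Cpe^{-cn/B}$.

**(T3)** (Decoupling [15, Theorem 1].) Let $(\xi_i')$ be an independent copy of the i.i.d. sequence $(\xi_i)$. For every Banach-space-valued kernel $f$ and $t>0$,
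$$\mathbb P\Big(\Big\|\sum_{i\ne j}f(\xi_i,\xi_j)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}f(\xi_i',\xi_j)\Big\|\ge t\Big).$$

Let $w_\lambda$ maximize $J(w)-\frac\lambda2\|w\|^2$ over $\mathbb R^d$, so that $\nabla J(w_\lambda)=\lambda w_\lambda$. For a given $\lambda$, write
$$\|v\|_\lambda^2=v^{\mathsf T}(\Sigma+\lambda I)v,\qquad\|v\|_*^2=v^{\mathsf T}(\Sigma+\lambda I)^{-1}v,\qquad H=\lambda I-\nabla^2J(w_\lambda).$$
Then $H\asymp\Sigma+\lambda I$. For $\lambda\ge\varepsilon^2$ and any scalar random variable $a$,
$$\|\xi\|_*^2\le1/\lambda,\qquad\mathbb E\|\xi\|_*^2\le d_\varepsilon,\qquad\|\mathbb E[a\xi]\|_*^2\le\mathbb Ea^2.\tag{11}$$
The last inequality is Cauchy–Schwarz.

### B. A Fixed Penalty

**Lemma 2.** *Assume the hypotheses of Theorem 2. Let $\|w_\lambda\|\le8$ and $1\le u\le\lambda/\varepsilon^2$. With probability at least $1-Ce^{-uK}$,*
$$\big|\langle\hat w_\lambda^{(1)},\hat w_\lambda^{(2)}\rangle-\|w_\lambda\|^2\big|\lesssim u\varepsilon\big(\|w_\lambda\|_*+\varepsilon/\lambda\big).\tag{12}$$
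*With probability at least $1-Ce^{-K}$, we also have $|V_G(\hat w^{(3)}_\lambda)-V_G(w_\lambda)|\lesssim\varepsilon$.*

*Proof.* Put $w=w_\lambda$, $q=uK$, $\beta=\sqrt{q/(n\lambda)}$ and $\gamma=\sqrt{ud_\varepsilon/n}$. The assumption on $n$ gives
$$\beta\le1,\quad\sqrt{q/n}\le\min\{\gamma,\sqrt u\,\varepsilon\},\quad\beta\gamma\le\frac{u\varepsilon^2}{\sqrt\lambda},\quad n\lambda\ge C(q+\log d_\varepsilon).\tag{13}$$
We intersect a bounded number of events, each failing with probability $O(e^{-q})$. In Steps 1–4 we consider a single batch, with second-moment matrix $\hat\Sigma$. By (T2), (11) and (13), we may assume $\hat\Sigma+\lambda I\asymp\Sigma+\lambda I$.

*Step 1: the linear term.* Define
$$Y_i=H^{-1}\big(\phi'(\langle w,\xi_i\rangle)\xi_i-\nabla J(w)\big),\qquad\eta=\frac1n\sum_iY_i.$$
The $Y_i$ are centered and satisfy
$$\|Y_i\|_\lambda\lesssim\lambda^{-1/2},\qquad\mathbb E\|Y_i\|_\lambda^2\lesssim d_\varepsilon,\qquad\mathbb E\langle v,Y_i\rangle^2\lesssim\|v\|_*^2.$$
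Hence (T1) gives, for any fixed $v$,
$$\|\eta\|_\lambda\lesssim\gamma,\qquad|\langle v,\eta\rangle|\lesssim\sqrt{q/n}\,\|v\|_*.\tag{14}$$

*Step 2: the remainder.* We claim that $\rho=\hat w_\lambda-w-\eta$ satisfies
$$\|\rho\|_\lambda\lesssim\beta\gamma.\tag{15}$$
Let $R_i=\phi''(\langle w,\xi_i\rangle)\xi_i\xi_i^{\mathsf T}-\nabla^2J(w)$ and $y_i=\langle\eta,\xi_i\rangle$. By Taylor's theorem, the gradient of the penalized empirical objective at $w+\eta$ equals
$$\frac1{n^2}\sum_{i,j}R_iY_j+\frac1n\sum_ic_iy_i^2\xi_i,\qquad|c_i|\le C.\tag{16}$$
That objective is strongly concave with respect to $\|\cdot\|_\lambda$. It therefore suffices to bound both terms of (16) by $C\beta\gamma$ in $\|\cdot\|_*$.

*Step 3: the double sum.* The $R_i$ are centered. By (11), for fixed $y$,
$$\|R_iy\|_*\lesssim\|y\|_\lambda/\lambda,\qquad\mathbb E\|R_iy\|_*^2\lesssim\|y\|_\lambda^2/\lambda.$$
Let $(R_i')$ be computed from an independent copy of the batch. Conditionally on $\eta$, (T1) gives
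$$\Big\|\frac1{n^2}\sum_{i,j}R_i'Y_j\Big\|_*=\Big\|\frac1n\sum_iR_i'\eta\Big\|_*\lesssim(\beta+\beta^2)\|\eta\|_\lambda\lesssim\beta\gamma.$$

Next consider the diagonal sums $n^{-2}\sum_iR_i'Y_i$ and $n^{-2}\sum_iR_iY_i$. The vectors $R_i'Y_i$ and $R_iY_i$ have norm $O(\lambda^{-3/2})$ and second moment $O(d_\varepsilon/\lambda^2)$. By (T1), each sum is within
$$\frac Cn\Big(\frac1\lambda\sqrt{\frac{qd_\varepsilon}n}+\frac q{n\lambda^{3/2}}\Big)\lesssim\beta\gamma$$
of its mean. The first mean is zero. By (11), the second has norm
$$\frac1n\big\|\mathbb E[\phi''(\langle w,\xi_1\rangle)\langle\xi_1,Y_1\rangle\xi_1]\big\|_*\lesssim\frac1n\sqrt{d_\varepsilon/\lambda}\le\beta\gamma.$$
Subtracting the first diagonal, applying (T3), and adding the second diagonal bounds the first term of (16).

*Step 4: the quadratic term.* The empirical version of the last inequality in (11) bounds the second term of (16) by $C(\frac1n\sum_iy_i^4)^{1/2}$.

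Condition on $\xi_i$. The term $\langle Y_i,\xi_i\rangle/n$ of $y_i$ is $O(\|\xi_i\|_*/(n\sqrt\lambda))$, and (T1) applies to the remaining terms. Thus, for every $t\ge1$,
$$\mathbb P\Big(|y_i|>C\|\xi_i\|_*\Big(\sqrt{\frac tn}+\frac t{n\sqrt\lambda}\Big)\,\Big|\,\xi_i\Big)\le e^{-t}.$$
It follows that $\mathbb P(|y_i|>C\beta\mid\xi_i)\le e^{-2q}$ and $\mathbb E[y_i^8\mid\xi_i]\lesssim\|\xi_i\|_*^8/n^4$. By conditional Cauchy–Schwarz and (11),
$$\mathbb E\big[y_i^4\mathbf 1\{|y_i|>C\beta\}\big]\lesssim e^{-q}\frac{d_\varepsilon}{\lambda n^2}\le e^{-q}\beta^2\gamma^2.$$
By Markov's inequality, these large terms contribute $O(\beta^2\gamma^2)$ to $\frac1n\sum_iy_i^4$, except with probability $e^{-q}$. The other terms contribute at most $C\beta^2\eta^{\mathsf T}\hat\Sigma\eta\lesssim\beta^2\gamma^2$. This proves (15).

*Step 5: conclusion.* Write $\delta_j=\hat w_\lambda^{(j)}-w=\eta_j+\rho_j$. The difference in (12) equals
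$$\langle w,\delta_1+\delta_2\rangle+\langle\eta_1,\delta_2\rangle+\langle\rho_1,\eta_2\rangle+\langle\rho_1,\rho_2\rangle.$$
By (13)–(15), the first term is $O(u\varepsilon\|w\|_*)$. For the next two terms, apply (14) conditionally on the other batch and use $\|v\|_*\le\|v\|_\lambda/\lambda$. Each is at most $C\sqrt{q/n}\,\gamma/\lambda\lesssim u\varepsilon^2/\lambda$ in absolute value. The last term is at most $C\beta^2\gamma^2/\lambda\lesssim u^2\varepsilon^4/\lambda^2\le u\varepsilon^2/\lambda$ in absolute value. This proves (12).

Finally, take $u=1$. Since $\|\nabla V_G(w)\|_*\lesssim1$,
$$|V_G(w+\delta_3)-V_G(w)|\le|\langle\nabla V_G(w),\delta_3\rangle|+C\|\delta_3\|_\Sigma^2\lesssim\varepsilon+d_\varepsilon/n.$$
The last term is at most $\varepsilon^2\sqrt{d_\varepsilon}\le\varepsilon$. ∎

### C. Selecting the Penalty

Until $A$ is fixed below, implicit constants do not depend on it. Define
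$$F(\lambda)=\|w_\lambda\|^2+\lambda_0/\lambda-1,\qquad s_\lambda^2=\|w_\lambda\|_*^2+\lambda_0/\lambda^2.$$
Since $dw_\lambda/d\lambda=-H^{-1}w_\lambda$, the norm $\|w_\lambda\|$ is nonincreasing, and
$$-F'(\lambda)\asymp s_\lambda^2,\qquad\Big|\frac d{d\lambda}V_G(w_\lambda)\Big|\lesssim s_\lambda.\tag{17}$$
Concavity gives $\|w_\lambda\|\le\|\nabla J(0)\|/\lambda\le1/\lambda$. So $F$ has a unique zero $\lambda_*$, and $\lambda_*\in[\lambda_0,2]$. The point $w_{\lambda_*}$ lies in the unit ball, and
$$J(w^*)-J(w_{\lambda_*})\le\tfrac{\lambda_*}2\big(1-\|w_{\lambda_*}\|^2\big)=\lambda_0/2.$$
By (10),
$$|V_G(w_{\lambda_*})-\Phi(P,Q)|\lesssim A\varepsilon.\tag{18}$$

For two penalties $\lambda,\lambda'$, let $\bar H\asymp\Sigma$ be the average of $-\nabla^2J$ on the segment from $w_\lambda$ to $w_{\lambda'}$. The gradient equations give
$$(\bar H+\lambda I)w_\lambda=(\bar H+\lambda'I)w_{\lambda'}.$$
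Diagonalizing $\bar H$ shows that $\|w_\lambda\|\le8\|w_{\lambda'}\|$ and $s_\lambda\asymp s_{\lambda'}$ whenever $\lambda/\lambda'\in[1/8,8]$. For $A\ge4$, Lemma 2 therefore applies to every $\lambda\ge\lambda_*/8$. It gives
$$\mathbb P\big(|\hat F(\lambda)-F(\lambda)|>Cu\varepsilon s_\lambda\big)\le Ce^{-uK},\qquad1\le u\le\lambda/\varepsilon^2.\tag{19}$$

*Step 1 of the rule.* Consider the grid points $\lambda\ge2\lambda_*$ and the grid point in $(\lambda_*/4,\lambda_*/2]$. At each of them, integrating (17) over a factor of two toward $\lambda_*$ gives $|F(\lambda)|\gtrsim\lambda s_\lambda^2$. The barrier term alone gives $|F(\lambda)|\ge\lambda_0/(2\lambda_*)$. Taking the geometric mean,
$$|F(\lambda)|\gtrsim A\varepsilon s_\lambda\sqrt{\lambda/\lambda_*}.$$
Apply (19) with $u=2\sqrt{\lambda/\lambda_*}$, which lies in $[1,\lambda/\varepsilon^2]$. Fix $A$ large enough that the resulting deviation is less than $|F(\lambda)|$. These values of $u$ form a geometric progression, so the failure probabilities sum to $O(e^{-K})$. Outside this event $\bar\lambda\in(\lambda_*/4,2\lambda_*)$, and hence
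$$\lambda_*\in[\bar\lambda/2,4\bar\lambda]\subset\mathcal I:=[\lambda_*/8,8\lambda_*].$$

*Step 2 of the rule.* Call $\lambda\in\mathcal I$ *wrong* if $\mathbf 1\{\hat F(\lambda)>0\}\ne\mathbf 1\{F(\lambda)>0\}$. When Step 1 succeeds, $|\hat\lambda-\lambda_*|$ is at most the measure of the wrong set.

On $\mathcal I$ we have $|F(\lambda)|\gtrsim s_{\lambda_*}^2|\lambda-\lambda_*|$. Put $r=C_1\varepsilon/s_{\lambda_*}$ with $C_1$ large, and $U=\lambda_*/(8\varepsilon^2)\ge2$. By (19), a point at distance $tr$ from $\lambda_*$, with $t\ge1$, is wrong with probability at most $Ce^{-K\min\{t,U\}}$. Since $s_{\lambda_*}^2\le2/\lambda_*$, we have $|\mathcal I|\lesssim r\sqrt U$. By Fubini's theorem, the expected measure of wrong points farther than $r$ from $\lambda_*$ is at most
$$Cr\Big(\int_1^\infty e^{-Kt}dt+\sqrt U\,e^{-KU}\Big)\lesssim re^{-K}.$$
Markov's inequality gives $|\hat\lambda-\lambda_*|\le3r$, except with probability $O(e^{-K})$. Since $\hat\lambda\in\mathcal I$, (17) then gives
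$$|V_G(w_{\hat\lambda})-V_G(w_{\lambda_*})|\lesssim rs_{\lambda_*}\lesssim\varepsilon.$$

*Step 3 of the rule.* The third batch is independent of $\hat\lambda$, so Lemma 2 gives $|V_G(\hat w^{(3)}_{\hat\lambda})-V_G(w_{\hat\lambda})|\lesssim\varepsilon$. By Hoeffding's inequality, the final evaluation adds an error $O(\sqrt{K/n})=O(\varepsilon)$. Each bound fails with probability $O(e^{-K})$. Together with (18), this proves the first assertion of Theorem 2.

To prove (5), take $K=\log N+C_2$ with $C_2$ large. If $K\le d_\varepsilon$, a union bound makes all $N$ scores accurate with probability at least $3/4$, and the estimation error is $O(\varepsilon)$. If $K>d_\varepsilon$, then $d_\varepsilon\lesssim\log N$, and the upper bound in Appendix C suffices. Theorem 1 gives the matching lower bound. ∎

## Appendix C. Proof of Theorem 3

### A. Upper Bound

Assume (3). Let $|v|^2=\mathbb E_P\langle v,X\rangle^2+\varepsilon^2\|v\|^2$, with dual norm $|\cdot|_*$. Then $\mathbb E_P|X|_*^2\le d_\varepsilon$. Define
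$$Z=\sup_{\|w\|\le1,\ |v|\le1}(\mathbb E_{\hat P}-\mathbb E_P)\big[\phi'(\langle w,X\rangle)\langle v,X\rangle\big].$$
Changing $(w,v)$ to $(w',v')$ changes the bracket by at most
$$C|\langle v-v',X\rangle|+C|X|_*|\langle w-w',X\rangle|.$$
Let $g_i,g_i'$ be independent standard Gaussians. Symmetrization and the Sudakov–Fernique comparison give
$$\mathbb EZ\lesssim\mathbb E\Big|\frac1n\sum_ig_iX_i\Big|_*+\mathbb E\Big\|\frac1n\sum_ig_i'|X_i|_*X_i\Big\|\le2\sqrt{d_\varepsilon/n}.$$
By symmetrization and contraction, $Z'=\sup_{\|w\|\le1}|(\mathbb E_{\hat P}-\mathbb E_P)\psi_1(\langle w,X\rangle)|$ has mean $O(n^{-1/2})$. For $n\ge Cd_\varepsilon/\varepsilon^2$, we thus have $Z+Z'\le\varepsilon$ with probability at least $3/4$.

On this event, fix any $Q$ and let $\hat w$ be optimal for $(\hat P,Q)$. Use (10), the empirical optimality of $\hat w$, and the bound $Z$ along the segment from $\hat w$ to $w^*$. This gives
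$$\|\hat w-w^*\|_\Sigma^2\lesssim V_D(w^*)-V_D(\hat w)\le Z\,|\hat w-w^*|\lesssim\varepsilon\big(\|\hat w-w^*\|_\Sigma+\varepsilon\big).$$
Hence $\|\hat w-w^*\|_\Sigma\lesssim\varepsilon$. So $|\Phi(\hat P,Q)-\Phi(P,Q)|\lesssim\varepsilon$ for all $Q$ simultaneously, which bounds (2) by $O(\varepsilon)$.

### B. Lower Bound

Choose constants in the following order: $\vartheta$ small, $M$ large, $k_0$ large. Then take $\varepsilon$ small, and put $k=\min\{d-3,\lfloor r_0^2/(M\varepsilon)^2\rfloor\}\asymp d_\varepsilon$. If $k<k_0$, then $d_\varepsilon=O(1)$ and Theorem 1 suffices. Otherwise use (7) with $p_i=1/4$, a second factor with basis $e_0,\dots,e_k$, and the following measures.

- $P'$ has mass $(1\pm\vartheta\varepsilon)/8$ at $\pm\varepsilon e_0$, and mass $1/(8k)$ at each of $\pm\varepsilon\sqrt k\,e_j$ for $1\le j\le k$.
- $Q_1'$ has mass $1/4$ at each of $\pm M\varepsilon e_0$.
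- $Q_2'$ has mass $1/(4k)$ at each of $\pm M\varepsilon\sqrt k\,e_j$ for $1\le j\le k$.

*The population prefers $Q_1$.* Here $b=\vartheta e_0/4$, and $P'$ contributes $I/4$ to $\Gamma$. Apply Lemma 1(a) to $Q_1$, and Lemma 1(b) to $Q_2$ with $v_0=e_0$. This gives
$$\Phi(P,Q_2)-\Phi(P,Q_1)\ge\big(c\vartheta^4-C/M-CM^2\varepsilon\big)\varepsilon\gtrsim\varepsilon.\tag{20}$$

*Training prefers $Q_2$.* Take $n=\lceil k/\varepsilon^2\rceil$. The empirical distribution also has the form (7). Write its vector $b$ as $(\hat b_0,\hat b')$, and let $\hat\Gamma$ be its contribution to $\Gamma$, which is diagonal. Direct calculation gives the following moments.

- $\hat b_0$ has mean $\vartheta/4$ and variance at most $1/k$.
- $\|\hat b'\|^2$ has mean $k/(4n\varepsilon^2)\in[\frac15,\frac14]$ and variance at most $1/n+1/k$.
- Each of $\hat p_1$, $\hat p_2$ and $\hat\Gamma_{00}$ has mean $1/4$ and variance at most $\varepsilon^2/k$.

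For $j\ge1$, the count $n\hat\Gamma_{jj}/k$ is binomial with mean $n/(4k)\ge1/(4\varepsilon^2)$. By Chernoff's bound, some $\hat\Gamma_{jj}$ exceeds $1$ with probability at most $ke^{-c/\varepsilon^2}$. Combining this with Chebyshev's inequality, with probability at least $0.9$ we have
$$|\hat b_0|\le\vartheta/3,\quad\tfrac13\le\|\hat b'\|\le\tfrac23,\quad\hat\Gamma_{00}\ge\tfrac18,\quad\hat\Gamma\preceq I,\quad|\hat p_i-\tfrac14|\le\vartheta\varepsilon.$$

On this event, take $\iota=\vartheta$ in Lemma 1. Part (b) applies to $(\hat P,Q_1)$ with parameter $1/3$ and $v_0=(0,\hat b')/\|\hat b'\|$. Part (a) applies to $(\hat P,Q_2)$ with parameter $\vartheta+1/M$. Hence
$$\Phi(\hat P,Q_1)-\Phi(\hat P,Q_2)\ge\big(c-C\vartheta-C/M-CM^2\varepsilon\big)\varepsilon>0.$$
With $n\asymp d_\varepsilon/\varepsilon^2$ samples, GAN training therefore selects $Q_2$ with probability at least $0.9$. By (20), its estimation error is then at least $c\varepsilon$. ∎
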